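# SHARPNESS OF THE INCOHERENCE BOUND AND THE CRITICAL DIAMETER OF A KERNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cruz Cortés and Scott approximate a sample mean of radial kernels by solving a $k$-center problem and then fitting optimal weights. Their method rests on an incoherence bound, which for smooth kernels and bounded data in $\mathbb R^d$ has worst-case order $k^{-1/d}$. We ask for which kernels this is the true worst-case error, and what the error is otherwise. Both answers come from the logarithmic integral of the spectral density. For a twice differentiable kernel with a monotone spectral density, the bound is sharp if and only if this integral converges. When it diverges, we determine the error up to factors $k^{o(1)}$ under a regularity condition. The tail of the integral defines a critical diameter for the data domain. The error exponent is $1/(d-1)$ below this diameter and $1/d$ above it. Every critical diameter in $[0,\infty]$ occurs, so for some kernels the exponent jumps as the bandwidth varies.

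***Index Terms*—** sparse approximation, kernel mean, $k$-center problem, logarithmic integral, quasianalyticity

## 1. INTRODUCTION

We study the accuracy of a sparse approximation to the mean $\bar z=\frac1n\sum_i z_i$ of unit vectors $z_1,\dots,z_n$ in an inner product space. For an index set $\mathcal I$ of size $k<n$, let $z_{\mathcal I}$ be the projection of $\bar z$ onto the span of $\{z_i: i\in\mathcal I\}$. Cruz Cortés and Scott [1] proved the incoherence bound

$$\|\bar z-z_{\mathcal I}\|\le\Big(1-\frac kn\Big)\sqrt{1-\nu_{\mathcal I}^2},\qquad \nu_{\mathcal I}=\min_{j\notin\mathcal I}\max_{i\in\mathcal I}\langle z_i,z_j\rangle, \tag{1}$$

where in our setting all inner products are nonnegative. They select $\mathcal I$ by minimizing this bound.

The proof of (1) represents each $z_j$ by a single selected vector, whereas the projection uses all of them. We want to know how much the remaining vectors are guaranteed to contribute.

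### 1.1. Motivation: Means of Radial Kernels

Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be a compact convex set with nonempty interior and diameter $D$. The sample is $x_1,\dots,x_n\in\Omega$, with repetitions allowed. As in [1], suppose that $\langle z_i,z_j\rangle=g(\|x_i-x_j\|)$, where $g$ is decreasing and $g(0)=1$. We assume throughout that

$$g(\|x\|)=\int_{\mathbb R^d} e^{i\langle\omega,x\rangle}\rho(\|\omega\|)\,d\omega,$$

with $\rho$ positive and nonincreasing. This covers scale mixtures of Gaussians, including the Gaussian, Laplace, Matérn and Student kernels. We measure the decay of the spectrum by

$$L(t):=\max\{0,\,-\log\rho(t)\}.$$

Write $X_{\mathcal I}$ for the selected points and $W=\max_j\operatorname{dist}(x_j,X_{\mathcal I})$ for their covering radius. Then $\nu_{\mathcal I}=g(W)$, so minimizing (1) is the $k$-center problem. Fix $\lambda\ge1$, and call $\mathcal I$ *admissible* if $W$ is at most $\lambda$ times its minimum over sets of size $k$. Exact minimizers are admissible. For $\lambda=2$, so is every output of the greedy algorithm [3] used in [1].

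For any rule that returns admissible sets, define

$$E_k:=\sup_{x_1,\dots,x_n\in\Omega}\frac{\|\bar z-z_{\mathcal I}\|}{1-k/n}.$$

All our estimates of $E_k$ are uniform in the rule and in $n>k$. The constants $c,C>0$ may depend on the kernel, $\Omega$, $\lambda$ and other fixed parameters.

A volume argument gives $W\le Ck^{-1/d}$, so (1) yields

$$E_k\le CB_k,\qquad B_k:=\sqrt{1-g(k^{-1/d})}. \tag{2}$$

We call the kernel *smooth* if $\int\|\omega\|^2\rho<\infty$, that is, if it is twice differentiable. In that case $B_k\asymp k^{-1/d}$.

### 1.2. Related Work

The journal version [2] of [1] retains the bound (1), and Phillips and Tai [4] analyze the method by a covering argument of the same kind. We know of no published improvement of (2) for this method on arbitrary samples. Faster rates hold when the centers fill a regular domain [5, 6]. They also hold for other selection rules, such as the kernel-dependent greedy rule [7] and leverage score sampling [8].

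Karvonen [9] uses the logarithmic integral to decide whether a reproducing kernel Hilbert space (RKHS) contains bump functions, and hence whether interpolation can converge away from the nodes. Karvonen and Oates [10] show that Gaussian interpolation can fail to converge when the nodes lie on an algebraic variety. These results concern convergence alone, but both ideas enter our lower bounds.

The importance of the quantity $Nh^{d-1}$ for a set of $N$ points with separation $h$ is known from Yomdin's discrete Remez inequality [11], and from work of Berndtsson [12] and Ronkin [13] on real zeros of holomorphic functions. Our Lemma 4 is a local estimate of this type that allows approximate zeros. We also use Beurling's uniqueness theorem and the Laplace transform proof of the Denjoy–Carleman theorem [14]. See [15] for other quantitative forms of quasianalyticity.

## 2. SHARPNESS OF THE INCOHERENCE BOUND

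Our first result identifies the smooth kernels for which (2) cannot be improved.

**Theorem 1.**

*(a) If $\int_1^\infty L(t)t^{-2}\,dt<\infty$, then $E_k\ge cB_k$ for all large $k$.*

*(b) If the integral diverges and the kernel is smooth, then $E_k=o(B_k)$.*

All proofs are given in Section 6. Part (a) applies to every Matérn kernel, and also to many infinitely differentiable kernels. For these, optimal weights improve the worst case of (1) by only a constant factor. On a domain filled by the centers, in contrast, each additional derivative improves the rate [5].

To obtain a probability density, [1] removes the negative weights. This destroys the gain in part (b).

**Proposition 1.** *For large $k$ and $n\ge k^2$, there is a sample in $\Omega$ such that $\|\bar z-\sum_{i\in\mathcal I}\alpha_iz_i\|\ge ck^{-1/d}$ for every admissible $\mathcal I$ and all $\alpha_i\ge0$.*

## 3. THE CRITICAL DIAMETER

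We now find the size of the gain when the integral diverges. We assume that $L$ is *regularly varying*, meaning that for some index $\beta$ we have $L(ut)/L(t)\to u^\beta$ as $t\to\infty$, for every $u>0$. All the kernels named above have this property. Divergence forces $\beta\ge1$, so the kernel is smooth.

For $s>0$ and large $k$, define $m_k(s)$ and $R_k(s)$ by

$$\frac1\pi\int_{\log k}^{m_k(s)}\frac{L(t)}{t^2}\,dt=s,\qquad R_k(s):=\left(\frac{\min\{m_k(s),\,k^{1/d}\}}{k}\right)^{1/(d-1)}.$$

Thus $k^{-1/(d-1)}\le R_k(s)\le k^{-1/d}$.

**Theorem 2.** *Suppose that $L$ is regularly varying and $\int_1^\infty L(t)t^{-2}dt=\infty$. For every $\varepsilon\in(0,D)$ and all large $k$,*

$$k^{-\varepsilon}R_k(D-\varepsilon)\ \le\ E_k\ \le\ k^{\varepsilon}R_k(D+\varepsilon).$$

The formula has a geometric reading. A sample can force $k$ centers with spacing $h$ onto about $m=kh^{d-1}$ parallel hyperplanes. An error of about $h$ then remains if a function in the unit ball of the RKHS can vanish on those hyperplanes and regain size $k^{-o(1)}$ inside $\Omega$. The distance needed for this recovery is $\pi^{-1}\int_{\log k}^mL(t)t^{-2}dt$. The upper bound says that no other arrangement of the centers is substantially worse.

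**Corollary 1.** *Under the assumptions of Theorem 2, suppose that*

$$\kappa:=\lim_{T\to\infty}\frac1\pi\int_{\log T}^{T}\frac{L(t)}{t^2}\,dt$$

*exists in $[0,\infty]$. Then*

$$E_k=\begin{cases}k^{-1/(d-1)+o(1)}&\text{if }D<\kappa,\\[2pt] k^{-1/d+o(1)}&\text{if }D>\kappa.\end{cases}$$

We call $\kappa$ the *critical diameter* of the kernel. The exponent depends on $\Omega$ only through $D$.

## 4. EXAMPLES

We apply these results to standard kernels, and construct kernels that realize the remaining cases.

### 4.1. Setup

Any positive regularly varying function $L_0$ of index one is realized by the Gaussian scale mixture

$$\rho(t)\ \propto\ \sum_{j\ge1}\exp\Big(-\frac{L_0(j)}2\Big(1+\frac{t^2}{j^2}\Big)\Big).$$

Indeed, the term $j=\lceil t\rceil$ has exponent $-(1+o(1))L_0(t)$. By Potter's bounds [16], no term has an asymptotically larger exponent, and the terms with $j>t^2$ are negligible. Hence $L\sim L_0$.

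Define $p(t)=1$ on $[0,1]$ and $p(t)=t\,p(\log t)$ for $t>1$. Thus

$$p(t)=t\cdot\log t\cdot\log\log t\cdots,$$

where the product runs over all factors greater than one. Differentiating in $T$ shows that $\int_{\log T}^Tdt/p(t)=1$ for all $T\ge1$. By induction, $0\le(\log p)'(t)\le2/t$ almost everywhere. Therefore $t^2/p(t)=t/p(\log t)$ is regularly varying of index one.

Finally, put $A(t)=\int_0^tdu/p(u)$, which grows like the iterated logarithm $\log^*t$.

### 4.2. Results

**Table 1:** Worst-case error for several kernels.

| Kernel | Logarithmic integral | $\kappa$ | $E_k$ |
|---|---|---|---|
| Laplace | converges | $0$ | $\asymp k^{-1/(2d)}$ |
| Matérn, order $>1$ | converges | $0$ | $\asymp k^{-1/d}$ |
| $L\sim t/\log^2t$ | converges | $0$ | $\asymp k^{-1/d}$ |
| $L\sim t^2/(p(t)A(t))$ | diverges | $0$ | $o(k^{-1/d})$, but $k^{-1/d+o(1)}$ |
| $L\sim\pi\sigma t^2/p(t)$ | diverges | $\sigma$ | exponent jumps at $D=\sigma$ |
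| $L\sim t/\log t$ | diverges | $\infty$ | $k^{-1/(d-1)+o(1)}$ |
| Student, Gaussian | diverges | $\infty$ | $k^{-1/(d-1)+o(1)}$ |

The fourth row shows that the bound can fail to be sharp and still have the correct exponent. The sixth shows that the better exponent does not require an analytic kernel.

The fifth row is obtained from a single profile $g(\cdot/\sigma)$ by varying the bandwidth $\sigma$. On a fixed domain, its error exponent is $1/d$ for $\sigma<D$ and $1/(d-1)$ for $\sigma>D$.

## 5. CONCLUSION

For smooth kernels with a monotone spectral density, the incoherence bound gives the true worst-case order exactly when the logarithmic integral converges. In the regularly varying divergent case, the exponent is decided by comparing the diameter of the domain with a tail of that integral.

We have not settled the critical case $D=\kappa$ or the factors $k^{o(1)}$. Our lower bounds use samples that depend on $k$, and typical samples may behave much better.

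## 6. PROOFS OF THEOREMS

### 6.1. Preliminaries

The error depends only on the Gram matrix, so we may work in the RKHS of $g$. It consists of the real functions

$$f(x)=\int e^{i\langle\omega,x\rangle}F(\omega)\,d\omega,\qquad \|f\|^2=\int|F|^2/\rho<\infty.$$

If $\|f\|\le1$, then by Cauchy–Schwarz every $j$th directional derivative of $f$ is bounded by $S_j:=(\int\|\omega\|^{2j}\rho)^{1/2}$. Also $\int|F|\le1$. By duality,

$$\|\bar z-z_{\mathcal I}\|=\max\Big\{\frac1n\sum_{j\notin\mathcal I}f(x_j):\ \|f\|\le1,\ f=0\text{ on }X_{\mathcal I}\Big\}. \tag{3}$$

For a smooth kernel and a maximizer $f$, convexity of $\Omega$ gives

$$\frac{\|\bar z-z_{\mathcal I}\|}{1-k/n}\le W\sup_\Omega\|\nabla f\|\le S_1W. \tag{4}$$

The function $\sqrt{1-g}$ is increasing and subadditive. Scaling its argument by a constant therefore changes it by at most a constant factor.

If $L$ is regularly varying of index $\beta$, then $L(t)=t^{\beta+o(1)}$. The uniform convergence theorem [16] also gives, for fixed $0<u_1<u_2$,

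$$\int_{u_1t}^{u_2t}\frac{L(u)}{u^2}\,du\ \sim\ \frac{L(t)}t\int_{u_1}^{u_2}u^{\beta-2}\,du\qquad(t\to\infty). \tag{5}$$

**Lemma 1.** *If $\mathcal I$ is admissible and $W>0$, then $W\le Ck^{-1/d}$, and $X_{\mathcal I}$ contains at least $ck$ points at mutual distances at least $W$.*

*Proof.* The first $k+1$ points of a farthest-first traversal have mutual distances at least the optimal radius, hence at least $W/\lambda$. Comparing volumes proves the first claim.

Take a maximal $W$-separated subset of $X_{\mathcal I}$. The balls of radius $2W$ about its points cover the sample, and each contains at most $(4\lambda+1)^d$ of those $k+1$ points. This proves the second claim. □

### 6.2. Lower Bounds

Fix $D'\in(0,D)$. After a rigid motion, $\Omega$ contains $[-2r,D']\times[-r,r]^{d-1}$ for some $r\in(0,1]$. We write $x^{(1)}$ for the first coordinate of $x$.

**Lemma 2.** *Let $1/r\le m\le k^{1/d}$ and $t_0\in[0,D']$. Suppose that $\chi(t)=\int e^{i\xi t}d\mu(\xi)$ is real and vanishes at all negative terms of a two-sided arithmetic progression with step $1/m$. Put $\delta=c_0(m/k)^{1/(d-1)}$, with $c_0>0$ a small constant. Then*

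$$E_k\ge\frac{c\,|\chi(t_0)|\,\delta}{\int e^{L(|\xi|+1)/2}\,d|\mu|},\qquad E_k\ge\frac{c\,|\chi(t_0)|\sqrt{1-g(\delta)}}{\int e^{L(2|\xi|)/2}\,d|\mu|}. \tag{6}$$

*Proof.* Put $h=2\lambda\delta$. Since $m^d\le k$, we have $h\le1/m\le r$ when $c_0$ is small.

The progression has at least $rm/2$ terms in $[-2r,-r]$. Over each term, place a grid of spacing $h$ in $[-r,r]^{d-1}$. This gives at least $(rm/2)(r/h)^{d-1}\ge k$ points. Let $Z$ consist of $k-1$ of them.

Form a sample from $Z$ and $n-k+1$ further points, divided as evenly as possible between the two locations $t_0e_1\pm(\delta/2)e_d$. The optimal radius is at most $\delta$, so an admissible set has $W<h$. It must therefore consist of $Z$ and one copy of one of the two locations. Call that location $a$ and the other $b$. At least $(n-k)/2$ sample points lie at $b$.

Let $w_1,w_2$ be weights with $w_1(\xi)w_2(\omega)\le\rho(\|\omega+\xi e_1\|)$, where $w_2$ is radial and integrable. Define

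$$u(x)=\int\sin\langle\omega,x-a\rangle\,\sin\langle\omega,b-a\rangle\,w_2(\omega)\,d\omega,\qquad s^2:=u(b).$$

The Fourier density of $u$ has modulus $|\sin(\delta\omega_d)|\,w_2(\omega)$. The function $f(x)=\chi(x^{(1)})u(x)$ vanishes on $Z\cup\{a\}$. Minkowski's inequality gives $\|f\|\le s\int w_1^{-1/2}d|\mu|$. By (3),

$$E_k\ge\frac{|\chi(t_0)|\,s}{2\int w_1^{-1/2}\,d|\mu|}.$$

For the first bound, take $w_1=e^{-L(|\xi|+1)}$ and $w_2=\mathbf 1_{\{\|\omega\|\le1\}}$. Then $s\ge c\delta$.

For the second, take $w_1=e^{-L(2|\xi|)}$ and $w_2=e^{-L(2\|\omega\|)}$. These are allowed because $\|\omega+\xi e_1\|\le2\max\{|\xi|,\|\omega\|\}$. Now

$$s^2=2^{-d}\int\sin^2(\delta\omega_d/2)\min\{1,\rho\},\qquad 1-g(\delta)=2\int\sin^2(\delta\omega_d/2)\,\rho.$$

The difference $\rho-\min\{1,\rho\}$ is integrable and has bounded support, so it contributes $O(\delta^2)$. Since also $s^2\ge c\delta^2$, we get $s^2\ge c(1-g(\delta))$. □

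Taking $m=1/r$ and $\chi(t)=\sin(\pi mt)$ shows that, for every kernel and all large $k$,

$$E_k\ge ck^{-1/(d-1)}. \tag{7}$$

For a nondecreasing $\ell\ge0$ with $\int_0^\infty\ell(t)(1+t^2)^{-1}dt<\infty$, write

$$P_y\ell:=\frac2\pi\int_0^\infty\frac{y\,\ell(t)}{t^2+y^2}\,dt.$$

The next lemma is the classical outer function construction.

**Lemma 3.** *There is a real continuous function $\varphi(t)=\int e^{i\xi t}d\mu(\xi)$, with $\mu$ absolutely continuous, that vanishes for $t\le0$ and satisfies*

$$\int e^{\ell(|\xi|)}\,d|\mu|\le1,\qquad \int_0^\infty\varphi(t)e^{-yt}\,dt=\frac{e^{-P_y\ell}}{(1+y)^2}\quad(y>0).$$

*Proof.* For $\operatorname{Re}s>0$, the real part of $P_s\ell$ is the Poisson integral of $\ell(|\cdot|)$. Hence $\Phi(s)=(1+s)^{-2}e^{-P_s\ell}$ belongs to the Hardy space $H^2$ of this half-plane, and $|\Phi(i\xi)|=e^{-\ell(|\xi|)}/(1+\xi^2)$ almost everywhere. It is real on the positive axis. Apply the Paley–Wiener theorem with $d\mu=\Phi(i\xi)\,d\xi/2\pi$. □

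*Proof of Theorem 1(a).* Apply Lemma 3 with $\ell(t)=L(2t)/2$. The function $\varphi$ is not identically zero. Let $\chi$ be its translate whose support begins at $0$, and choose $t_0\in[0,D']$ with $\chi(t_0)\neq0$. The second bound in (6), with $m=k^{1/d}$, gives the claim. □

*Proof of Proposition 1.* Use the sample of Lemma 2 with $m=k^{1/d}$ and $t_0=0$. Put $v=2e_1+(b-a)/\delta$ and

$$f(x)=\int_{\|\omega\|\le1/D}\sin\langle\omega,x-a\rangle\,\langle\omega,v\rangle\,d\omega.$$

Then $\|f\|\le C$. By rotational symmetry, $f(x)=\langle x-a,v\rangle\,\psi(\|x-a\|)$, where $\psi\ge c$ on $[0,D]$. Thus $f\le0$ on $Z\cup\{a\}$ and $f(b)\ge c\delta$. For nonnegative weights and $n\ge k^2$,

$$\Big\langle f,\ \bar z-\sum_{i\in\mathcal I}\alpha_iz_i\Big\rangle\ge\frac1n\sum_jf(x_j)\ge c\delta-\frac{Ck}n\ge ck^{-1/d}.\qquad\square$$

*Proof of the lower bound in Theorem 2.* Let $m_*=\min\{m_k(D-\varepsilon),k^{1/d}\}$. If $m_*\le k^{\varepsilon/2}$, then (7) suffices. Otherwise set

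$$m=\frac{m_*}{\log k},\qquad y=\frac{\varepsilon\log k}{2D},\qquad \ell(t)=\tfrac12L\big(\min\{t,\pi m\}+1\big).$$

We first estimate $P_y\ell$. The integral of $L/t^2$ over $[\log k,m_*]$ is bounded, while $m_*/\log k\to\infty$. Since $\beta\ge1$, (5) implies $L(\log k)=o(\log k)$. The range $t\le\log k$ therefore contributes $o(y)$ to $P_y\ell$.

For the remaining range, put $t_1=\pi m+1$. Monotonicity of $L$ gives

$$\int_{t_1}^\infty\frac{L(t_1)}{t^2}\,dt\le\Big(1-\frac{t_1}{m_*}\Big)^{-1}\int_{t_1}^{m_*}\frac{L(t)}{t^2}\,dt.$$

Shifting the variable by one costs a factor $1+o(1)$. Consequently

$$P_y\ell\le o(y)+(1+o(1))\frac y\pi\int_{\log k}^{m_*}\frac{L(t)}{t^2}\,dt\le y\,(D-\varepsilon+o(1)).$$

Take $\varphi$ from Lemma 3 and let $D'=D-\varepsilon/2$. The Laplace transform of $\varphi$ at $y$ is at least $e^{-y(D-\varepsilon+o(1))}$. Since $|\varphi|\le1$, the range $t>D'$ contributes at most $e^{-yD'}$. Hence some $t_0\in[0,D']$ satisfies

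$$|\varphi(t_0)|\ge e^{-yD}=k^{-\varepsilon/2}.$$

We now remove the high frequencies by aliasing. Let $[\xi]\in[-\pi m,\pi m)$ be $\xi$ reduced modulo $2\pi m$, and put

$$\chi(t)=\int e^{i\xi t_0}\,e^{i[\xi](t-t_0)}\,d\mu(\xi).$$

This function is real and agrees with $\varphi$ on $t_0+\mathbb Z/m$. Since $|[\xi]|\le\min\{|\xi|,\pi m\}$, the first denominator in (6) is at most $1$. Thus

$$E_k\ge ck^{-\varepsilon/2}(m/k)^{1/(d-1)}\ge k^{-\varepsilon}R_k(D-\varepsilon)$$

for large $k$. □

### 6.3. Upper Bounds

We use the following theorem of Beurling [14, Ch. VII]. *If $\mu$ is a finite complex measure on $\mathbb R$ with*

$$\int_0^\infty\frac{\log|\mu|([t,\infty))}{1+t^2}\,dt=-\infty,$$

*and its Fourier transform vanishes on a set of positive Lebesgue measure, then $\mu=0$.*

*Proof of Theorem 1(b).* Suppose the claim fails. By (4) and Lemma 1, there is a sequence $k\to\infty$ with admissible sets and maximizers $f_k$ such that $W\ge ck^{-1/d}$ and $\sup_\Omega\|\nabla f_k\|\ge c$.

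The gradients are bounded. They are also equicontinuous, because

$$\|\nabla f_k(x)-\nabla f_k(x')\|^2\le\int\|\omega\|^2\,|e^{i\langle\omega,x-x'\rangle}-1|^2\rho.$$

A subsequence therefore converges weakly in the RKHS, pointwise on $\mathbb R^d$, and in $C^1(\Omega)$ to some $f\ne0$.

Let $U_k$ be the union of the balls of radius $W/2$ about the separated centers of Lemma 1. These sets lie in a fixed ball and have measure at least $c$. Moreover, $|f_k|\le CW\to0$ on $U_k$. Hence $f$ vanishes on $\limsup U_k$, which has positive measure.

Monotonicity and smoothness give $\rho(t)\le Ct^{-d-2}$. For $t\ge1$ it follows that

$$\Big(\int_{\|\omega\|\ge t}|F|\Big)^2\le\int_{\|\omega\|\ge t}\rho\ \le\ \rho(t)^{\frac1{d+2}}\int_{\|\omega\|\ge1}\rho^{\frac{d+1}{d+2}}\ \le\ Ce^{-L(t)/(d+2)}.$$

Beurling's theorem therefore applies to the restriction of $f$ to any line. By Fubini's theorem, the zero set of $f$ contains $\mathbb R\times Y$ for some $Y\subset\mathbb R^{d-1}$ of positive measure. Repeating this in each coordinate gives $f=0$, a contradiction. □

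For Theorem 2 we need a quantitative replacement for this argument.

**Lemma 4.** *Let $f$ be holomorphic with $|f|\le1$ on the polydisc of radius $5$ in $\mathbb C^d$. Suppose that $|f|\le e^{-\Lambda}$ at $N$ points of $[-1,1]^d$ whose mutual distances are at least $h\in(0,1/2]$. Then, on the closed unit polydisc,*

$$-\log|f|\ \ge\ c\min\Big\{Nh^{d-1},\ \frac{\Lambda}{\log(1/h)}\Big\},$$

*where $c$ depends only on $d$.*

*Proof.* Fix $w$ in the closed unit polydisc with $v:=-\log|f(w)|<\infty$. Put $\tau=h/8$. We use the Riesz representation: a nonnegative superharmonic function on a disc is a nonnegative harmonic function plus a superposition of Green functions $G(\cdot,\zeta)$.

*Case 1: one of the $N$ points, say $a$, has no complex zero of $f$ within distance $\tau$.* The function $\zeta\mapsto f(a+\zeta(w-a))$ is bounded by $1$ on $|\zeta|<2$, and its zeros satisfy $|\zeta|\ge ch$. For such $\zeta$,

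$$G(0,\zeta)\le C\log(1/h)\,G(1,\zeta).$$

Indeed, for $|\zeta|\le3/2$ we have $G(0,\zeta)=\log(2/|\zeta|)$ and $G(1,\zeta)\ge c$. For the other $\zeta$, Harnack's inequality applies. It also applies to the harmonic part. Thus $\Lambda\le Cv\log(1/h)$.

*Case 2: each of the $N$ points has a complex zero within distance $\tau$.* Put $u=\log|f|$. We claim that

$$\int_{[-2,2]^d}|u(x+iy)|\,dx\le Cv\qquad(\|y\|\le1). \tag{8}$$

In one variable, every superharmonic $V\ge0$ on the disc of radius $5$ satisfies

$$\int_{-2}^2V(x+iy)\,dx\le CV(w)\qquad(|y|\le1,\ |w|\le1).$$

For a Green function with pole $|\zeta|\le4$, the left side is bounded above and $G(w,\zeta)$ is bounded below. For other poles and for the harmonic part, use Harnack's inequality. Applying this to $-u$ in one coordinate after another proves (8).

Take a smooth $\eta\ge0$ supported in $(-2,2)^d$ and equal to $1$ on $[-3/2,3/2]^d$. Define

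$$U(y)=\int\eta(x)\,u(x+iy)\,dx.$$

By (8), $|U|\le Cv$ on the unit ball. For a real unit vector $e$, plurisubharmonicity gives $(e\cdot\nabla_x)^2u+(e\cdot\nabla_y)^2u\ge0$. Moving the $x$-derivatives onto $\eta$ and using (8), we get $(e\cdot\nabla)^2U\ge-Cv$ in distributions. So $U+Cv\|y\|^2$ agrees almost everywhere with a convex function of size $O(v)$. Consequently $\|\nabla U\|\le Cv$ on $\|y\|\le1/2$.

By Lelong's inequality [17], the positive measure $\Delta u$ gives mass at least $c\tau^{2d-2}$ to a ball of radius $\tau$ centered at a zero of $f$. We have $N$ disjoint such balls, all contained in $\{x\in[-3/2,3/2]^d,\ \|y\|\le2\tau\}$.

Choose a smooth $0\le\psi\le1$ equal to $1$ on $\|y\|\le2\tau$, supported in $\|y\|\le4\tau$, with $\|\nabla\psi\|\le C/\tau$. Then

$$cN\tau^{2d-2}\le\int\eta(x)\psi(y)\,\Delta u=\iint\psi\,u\,\Delta\eta\,dx\,dy-\int\nabla U\cdot\nabla\psi\,dy\le Cv\tau^{d-1}.$$

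Hence $v\ge cNh^{d-1}$. □

*Proof of the upper bound in Theorem 2.* Let $f$ be a maximizer in (3). Write $m_k=m_k(D+\varepsilon)$ and $M=kW^{d-1}$. By Lemma 1, $M\le Ck^{1/d}$. If $M\le k^{\varepsilon/2}m_k$, the claim follows from (4).

Otherwise, with $\gamma=\varepsilon/10$, we have $M>k^{5\gamma}m_k$. We show that $\sup_\Omega\|\nabla f\|\le Ck^{-2}$, which suffices by (4). Set

$$q=k^{-\gamma},\qquad T=Mk^{-\gamma},\qquad J=\lfloor Tk^{-2\gamma}\rfloor.$$

For large $k$ we have $k^{4\gamma}\le T\le k$, $\ J\ge k^\gamma m_k$, and $1/k\le W/q\le1/2$.

*Step 1: $f$ is nearly flat at some point.* Let $f_T$ be the part of $f$ with frequencies $\|\omega\|\le T$. It is entire, and $|f_T(x+iy)|\le e^{T\|y\|}$. Since $L(t)\ge t^{1-\gamma/8}$ for large $t$, and $J\le T^{1-2\gamma}$, Cauchy–Schwarz gives

$$\int_{\|\omega\|>T}\|\omega\|^j\,|F|\le\exp(-Tk^{-\gamma/4})\qquad(0\le j\le J). \tag{9}$$

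Cover $\Omega$ by $Cq^{-d}$ cubes of half-side $q$ centered in $\Omega$. One of them, with center $x_0$, contains at least $ckq^d$ of the separated centers of Lemma 1. Apply Lemma 4 to

$$z\mapsto e^{-5\sqrt d\,Tq}\,f_T(x_0+qz).$$

Here $h=W/q$ and $Nh^{d-1}\ge cMq=cT$. By (9), we may take $\Lambda=Tk^{-\gamma/4}$. On the polydisc of radius $q$ about $x_0$ we obtain

$$\log|f_T|\le CTk^{-\gamma}-cTk^{-\gamma/4}/\log k\le-Tk^{-\gamma}.$$

Cauchy's estimates for derivatives of order $j\le J$ cost a factor $j!\,q^{-j}\le k^{2J}$, while $Tk^{-\gamma}\ge Jk^\gamma$. Together with (9), this shows that for every unit vector $e$, the function $f_e(t)=f(x_0+te)$ satisfies

$$\sum_{j<J}|f_e^{(j)}(0)|\le e^{-J}. \tag{10}$$

*Step 2: decay of the Laplace transform.* Let $\Gamma(s)=\int_0^\infty f_e(t)e^{-st}dt$. It is bounded on $\operatorname{Re}s\ge1$. Integrating by parts $j\le J$ times and using (10),

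$$|\Gamma(s)|\le e^{-J}+S_j|s|^{-j}\qquad(\operatorname{Re}s=1). \tag{11}$$

Put $L_1(t)=\min\{L(t),t\}$, which is regularly varying of index one, and let $\Psi(t)=\int_0^tL_1(u)\,du/u$. Karamata's theorem [16] gives $\Psi\sim L_1$. Fix $0<\theta<\theta'<1/2$. Then $\int e^{2\theta'\Psi(\|\omega\|)}\rho<\infty$, so

$$S_j\le C\sup_{u>0}u^je^{-\theta'\Psi(u)}.$$

Given $t\in[1,J]$, take $j'=\theta'L_1(t)$ and $j=\lfloor j'\rfloor\le J$. Since $L_1$ is nondecreasing, $u^{j'}e^{-\theta'\Psi(u)}$ is maximal at $u=t$. Its maximum is at least its value at $u=1$, hence at least $e^{-1}$. It follows that

$$S_jt^{-j}\le Cte^{-\theta'\Psi(t)}\le Ce^{-\theta L_1(t)}.$$

For $t>J$, use the index chosen at $t=J$. Then (11) gives, for all real $t$,

$$|\Gamma(1+it)|\le Ce^{-\ell(|t|)},\qquad \ell(t):=\theta L_1(\min\{t,J\}).$$

The logarithm of a bounded holomorphic function's modulus is at most the Poisson integral of its boundary values. Since $\ell$ is nondecreasing, the Poisson integral of $\ell(|\cdot|)$ along a vertical line is smallest on the real axis. Hence

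$$|\Gamma(s)|\le Ce^{-P_y\ell}\qquad(\operatorname{Re}s=1+y,\ y>0). \tag{12}$$

*Step 3: the Poisson integral exceeds $yD$.* Let $y=(48/\varepsilon)\log k$. Choose $\theta$ close to $1/2$ and $B>\varepsilon$ so large that

$$\frac{2\theta B^2}{B^2+1}\Big(D+\frac{3\varepsilon}4\Big)\ge D+\frac\varepsilon2.$$

We claim that, for large $k$,

$$\frac1\pi\int_{By}^J\frac{L_1(t)}{t^2}\,dt\ge D+\frac{3\varepsilon}4. \tag{13}$$

Fix $\eta\in(0,1)$ with $\eta\log(48B/\varepsilon)\le\pi\varepsilon/4$. Suppose first that $L_1(t)<\eta t$ throughout $[\log k,m_k]$. Then $L_1=L$ there, and discarding $[\log k,By]$ loses at most $\varepsilon/4$. So (13) follows from the definition of $m_k$.

Otherwise $L_1(t_*)\ge\eta t_*$ for some $t_*\in[\log k,m_k]$. Apply (5) to $L_1$ at $t_*$, with $u_1=48B/\varepsilon$ and $u_2$ a sufficiently large constant. Since $[u_1t_*,u_2t_*]\subset[By,J]$ for large $k$, we again obtain (13).

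Restricting the integral defining $P_y\ell$ to $[By,J]$ now gives $P_y\ell\ge y(D+\varepsilon/2)$.

*Step 4: inversion.* The function $Q(t)=\int_0^t(t-u)f_e(u)\,du$ has Laplace transform $\Gamma(s)/s^2$. Inverting on $\operatorname{Re}s=1+y$ and using (12),

$$|Q(t)|\le Ce^{-\varepsilon y/4}=Ck^{-12}\qquad(0\le t\le D+\varepsilon/4).$$

We have $Q''=f_e$ and $|f_e'|\le S_1$. A second difference with step $k^{-4}$ therefore gives $|f_e|\le Ck^{-4}$ on $[0,D+\varepsilon/8]$. The direction $e$ was arbitrary, so $|f|\le Ck^{-4}$ on the $\varepsilon/8$-neighborhood of $\Omega$.

The second derivatives of $f$ are bounded by $S_2$. A first difference with step $k^{-2}$ gives $\|\nabla f\|\le Ck^{-2}$ on $\Omega$, as required. □

*Proof of Corollary 1.* We first show that, for every fixed $\gamma\in(0,1)$,

$$\frac1\pi\int_{\log k}^{k^\gamma}\frac{L(t)}{t^2}\,dt\to\kappa.$$

With lower limit $\gamma\log k$, this is the definition of $\kappa$. If $\kappa<\infty$, then (5) forces $L(t)/t\to0$, so the range $[\gamma\log k,\log k]$ contributes $o(1)$. If $\kappa=\infty$, then by (5) this range contributes at most a constant times the contribution of $[\log k,2\log k]$, so the limit is still infinite.

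Let $\varepsilon$ be small. If $D<\kappa$, then $m_k(D+\varepsilon)=k^{o(1)}$. If $D>\kappa$, then $m_k(D-\varepsilon)\ge k^{1/d}$ for large $k$. Apply Theorem 2 and let $\varepsilon\to0$. □
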